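# A Short Proof of the Characterization of Regular Extension by Desirable Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Couso and Moral related two ways of conditioning a coherent set of desirable gambles on a finite space: conditioning the gambles, and applying Bayes' rule in the associated credal set. They assume that the conditioning event has positive lower probability, or that it has positive upper probability and the gambles satisfy a regularity condition. This paper proves their result under the same hypotheses with a single nearest-point argument, without the duality theorem for gambles and credal sets. In the first case the two procedures give the same set. In the second they agree after the set of conditional probabilities is closed. An example with three outcomes shows that this closure, which the original statement omits, is necessary.

**Keywords.** Desirable gambles, credal sets, conditioning, regular extension, separation.

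## 1 Introduction

Sets of desirable gambles describe an agent's uncertainty through the bets she accepts. The model goes back to Williams [9] and was developed by Walley [7]. One of its advantages is that conditioning involves no division, so it makes sense for events of probability zero. For sets of probabilities, a common rule is *regular extension* [7, Appendix J]: discard the probabilities that give the event probability zero, and condition the others.

Couso and Moral [2] connected the two operations in their Theorem 3 and Corollary 4, and singled out the corollary as their main result. Their proof compares the linear inequalities satisfied by two sets of probabilities. It needs the set of conditional probabilities to be convex, and it relies on separation twice. The first use recovers a closed convex set from its inequalities. The second is the duality theorem, which turns an inequality valid on the credal set into an almost desirable gamble. One can shorten the text by quoting the formula for the polar of an intersection of cones [6, Section 16], but that formula is derived from the same two separations. Benavoli et al. [1, Theorem 6] give a very brief argument for a version with almost desirable gambles, by reduction to a single probability.

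In both [1] and [2] the set of conditional probabilities is treated as closed. It need not be, and then the equalities stated there fail. We claim no priority for this observation, which we recall from De Bock and de Cooman [4]. All our comments on Couso and Moral concern the conference paper [2]; we have not compared its journal version [3].

In this paper we start from a probability compatible with the conditional gambles, and construct a prior whose conditional is as close to it as we wish. There is one separation, proved in a few lines, and no other result is quoted. The ingredients are classical. The nearest-point argument is the usual proof of strict separation, and called-off bets with a small margin appear in [2, Section 4] and [8], following de Finetti [5] and Williams. The contribution is the choice of the set to be separated. Section 2 gives the definitions and the separation step. Section 3 proves the result and determines when the closure can be dropped.

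## 2 Sets of Desirable Gambles

Let $\Omega$ be a finite nonempty set and $\mathcal L=\mathbb R^\Omega$ the space of *gambles*, with the usual inner product and Euclidean norm. We write $X>0$ when $X\ge0$ and $X\neq0$. Events are identified with their indicators, and probabilities with their expectation functionals.

Throughout, $\mathcal D\subseteq\mathcal L$ is a *coherent set of desirable gambles*, that is:

D1. $0\notin\mathcal D$;

D2. $\mathcal D$ contains every $X>0$;

D3. $\mathcal D$ is closed under multiplication by positive numbers;

D4. $\mathcal D$ is closed under addition.

The lower and upper probabilities of an event $B$ are

$$\underline P(B)=\sup\{c: B-c\in\mathcal D\},\qquad \overline P(B)=\inf\{c: c-B\in\mathcal D\}.$$

The *credal set* of any $\mathcal G\subseteq\mathcal L$ is the compact set

$$\mathcal P_{\mathcal G}=\{P \text{ a probability on }\Omega : P(X)\ge0\ \ \forall X\in\mathcal G\}.$$

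The set of *almost desirable gambles* is

$$\mathcal D^*=\{X : X+\epsilon\in\mathcal D\ \ \forall\epsilon>0\}.$$

It is the topological closure of $\mathcal D$. Indeed, each $X\in\mathcal D^*$ is the limit of the gambles $X+\epsilon$. Conversely, if $X$ is in the closure and $\epsilon>0$, some $Y\in\mathcal D$ satisfies $X+\epsilon-Y>0$, so $X+\epsilon\in\mathcal D$ by D2 and D4. Thus $\mathcal D^*$ is a closed convex cone containing $\mathcal D$ and $0$.

**Lemma 1** *If $S\subseteq\mathcal L$ is nonempty, compact, convex and disjoint from $\mathcal D^*$, then some $P\in\mathcal P_{\mathcal D}$ satisfies $P(Z)<0$ for all $Z\in S$.*

**Proof:** As $S$ is compact and $\mathcal D^*$ is closed, there are $X_0\in\mathcal D^*$ and $Z_0\in S$ at minimum distance. Put $p=X_0-Z_0\ne0$. For $X\in\mathcal D$, $Z\in S$ and $0<t<1$, the pairs $(X_0+tX,\,Z_0)$ and $((1-t)X_0,\,(1-t)Z_0+tZ)$ lie in $\mathcal D^*\times S$. Hence

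$$\|p+tX\|\ge\|p\|,\qquad \|p-t(p+Z)\|\ge\|p\|.$$

Expanding the squares, dividing by $t$ and letting $t\to0$ gives $p\cdot X\ge0$ and $p\cdot Z\le-\|p\|^2<0$. By D2, $X$ can be the indicator of any outcome, so $p\ge0$. Normalizing $p$ to sum to one gives $P$. $\square$

## 3 Conditioning

For $B\subseteq\Omega$, the conditional set of gambles and the regular extension of the credal set are, respectively,

$$\mathcal D_B=\{X: BX\in\mathcal D\}\cup\{X:X>0\},$$

$$(\mathcal P_{\mathcal D})_{|B}=\{P(\cdot|B): P\in\mathcal P_{\mathcal D},\ P(B)>0\},$$

where $P(X|B)=P(BX)/P(B)$. Couso and Moral consider the regularity condition

$$X\in\mathcal D^*\ \text{ and }\ -X\notin\mathcal D^*\ \Rightarrow\ X\in\mathcal D, \tag{1}$$

and the condition

$$X\in\mathcal D^*\ \Rightarrow\ X+\epsilon B\in\mathcal D\quad\forall\epsilon>0. \tag{2}$$

The next lemma and the idea of its proof are theirs [2, Lemmas 1 and 2]. We prove it here to keep the paper self-contained.

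**Lemma 2** *Condition (2) holds if $\underline P(B)>0$. It also holds if $\overline P(B)>0$ and $\mathcal D$ satisfies (1).*

**Proof:** Let $X\in\mathcal D^*$ and $\epsilon>0$. In the first case $B-c\in\mathcal D$ for some $c>0$, so $X+\epsilon B=(X+\epsilon c)+\epsilon(B-c)\in\mathcal D$.

In the second case, the cone $\mathcal D^*$ contains $X+\epsilon B$. If it contained $-X-\epsilon B$, adding $X$ and rescaling would give $-B\in\mathcal D^*$, and so $\overline P(B)\le0$. Hence (1) applies to $X+\epsilon B$. $\square$

We now come to the main argument. We write $\operatorname{cl}$ for topological closure.

**Theorem 3** *If $\mathcal D$ is coherent and (2) holds for the event $B$, then*

$$\mathcal P_{\mathcal D_B}=\operatorname{cl}\big((\mathcal P_{\mathcal D})_{|B}\big).$$

**Proof:** If $P\in\mathcal P_{\mathcal D}$ and $X\in\mathcal D_B$, then $P(BX)\ge0$. So the closed set $\mathcal P_{\mathcal D_B}$ contains $(\mathcal P_{\mathcal D})_{|B}$ and its closure.

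Conversely, fix $Q\in\mathcal P_{\mathcal D_B}$ and $\epsilon>0$, and let

$$S=\{B\,(Y-Q(Y)-\epsilon) : Y\in\mathcal L,\ 0\le Y\le1\}.$$

This is an affine image of a cube, so it is compact and convex. If one of its elements were in $\mathcal D^*$, then (2) would give $Y-Q(Y)-\epsilon/2\in\mathcal D_B$ for the corresponding $Y$. This is impossible, because that gamble has expectation $-\epsilon/2$ under $Q$. By Lemma 1, there is therefore $P\in\mathcal P_{\mathcal D}$ with

$$P(BY)<(Q(Y)+\epsilon)\,P(B)\qquad\text{whenever } 0\le Y\le1.$$

Taking $Y=0$ shows that $P(B)>0$. Taking $Y=A$ and $Y=1-A$ then gives $|P(A|B)-Q(A)|<\epsilon$ for every event $A$. As $\epsilon$ was arbitrary, $Q$ is in the closure of $(\mathcal P_{\mathcal D})_{|B}$. $\square$

**Corollary 4** *Let $\mathcal D$ be a coherent set of desirable gambles on the finite set $\Omega$, and let $B\subseteq\Omega$.*

1. *If $\underline P(B)>0$, then $\mathcal P_{\mathcal D_B}=(\mathcal P_{\mathcal D})_{|B}=\{P(\cdot|B):P\in\mathcal P_{\mathcal D}\}$.*
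2. *If $\overline P(B)>0$ and $\mathcal D$ satisfies (1), then $\mathcal P_{\mathcal D_B}=\operatorname{cl}\big((\mathcal P_{\mathcal D})_{|B}\big)$.*

**Proof:** By Lemma 2, Theorem 3 applies in both cases. In the first, $B-c\in\mathcal D$ for some $c>0$, so $P(B)\ge c$ throughout $\mathcal P_{\mathcal D}$. Then $(\mathcal P_{\mathcal D})_{|B}$ is a continuous image of the compact set $\mathcal P_{\mathcal D}$, and is already closed. $\square$

This completes the proof of the main result. The argument has a simple reading in terms of bets. Each element of $S$ is the purchase of $Y$ for slightly more than $Q(Y)$, called off unless $B$ occurs. None of these purchases is almost desirable, so a single prior finds them all unfavourable. That prior must give $B$ positive probability, and its conditional prices must be close to those of $Q$.

It remains to compare our statements with those of [2], which have no closure sign.

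**Remark 3.1** *Since $\mathcal P_{\mathcal D_B}$ is always closed, Theorem 3 shows that, under (2), the equality $\mathcal P_{\mathcal D_B}=(\mathcal P_{\mathcal D})_{|B}$ holds if and only if $(\mathcal P_{\mathcal D})_{|B}$ is closed. We have thus proved Theorem 3 and Corollary 4 of [2], as printed, in every instance in which they are true.*

*This includes all cases where $\mathcal P_{\mathcal D}$ is a polytope. Vertices with $P(B)=0$ do not affect the conditional of a mixture. So $(\mathcal P_{\mathcal D})_{|B}$ is a continuous image of the convex hull of the remaining vertices, and is compact.*

*The closure also leaves lower expectations unchanged. Under (2), for every gamble $X$,*

$$\min\{Q(X):Q\in\mathcal P_{\mathcal D_B}\}=\inf\{P(X|B):P\in\mathcal P_{\mathcal D},\ P(B)>0\}.$$

The following example shows that the closure cannot be removed from Theorem 3 or from the second part of Corollary 4.

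**Example 1** Let $\Omega=\{\omega_1,\omega_2,\omega_3\}$ and $B=\{\omega_1,\omega_2\}$. For $0\le s\le1/2$, let $P_s$ have masses $(s,\,s^2,\,1-s-s^2)$, and put

$$\mathcal D=\{X\ne0 : P_s(X)\ge0\ \ \forall s\in[0,1/2]\}.$$

Axioms D1–D3 are clear. Axiom D4 could only fail if some $X$ and $-X$ were both in $\mathcal D$. But then the polynomial

$$P_s(X)=X(\omega_3)+s\,(X(\omega_1)-X(\omega_3))+s^2\,(X(\omega_2)-X(\omega_3))$$

would vanish on $[0,1/2]$, forcing $X=0$. So $\mathcal D$ is coherent. Its closure is $\mathcal D^*=\mathcal D\cup\{0\}$, which gives (1). Also $\overline P(B)\ge P_{1/2}(B)=3/4$, so (2) holds by Lemma 2.

As $s\downarrow0$, the probabilities $P_s(\cdot|B)=\big(\tfrac1{1+s},\tfrac s{1+s},0\big)$ converge to $Q=(1,0,0)$. Hence $Q\in\mathcal P_{\mathcal D_B}$.

For real $t$, the gamble $Y_t=(t^2-2t,\ t^2+1,\ t^2)$ satisfies $P_s(Y_t)=(s-t)^2$, so it belongs to $\mathcal D$. For $P\in\mathcal P_{\mathcal D}$ and $t=P(\omega_1)$, the inequality $P(Y_t)\ge0$ reads

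$$P(\omega_2)\ge P(\omega_1)^2.$$

But $P(\cdot|B)=Q$ would require $P(\omega_1)>0=P(\omega_2)$. Therefore $Q\notin(\mathcal P_{\mathcal D})_{|B}$. The cone $\mathcal D^*$ shows in the same way that a closure is needed in [1, Theorem 6].

## 4 Conclusions

We have derived the Couso–Moral characterization of regular extension on finite spaces directly from the axioms of desirability, under the original hypotheses and with the closure that its second case requires. The proof separates one explicit set of called-off bets from the almost desirable gambles. The resulting inequality gives both $P(B)>0$ and the closeness of $P(\cdot|B)$ to the target probability. Three steps of the earlier argument are no longer needed: the convexity of the set of conditional probabilities, the description of that set by linear inequalities, and the passage from those inequalities back to gambles.
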